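# A Short Proof of Strong Convergence of the Viscosity–Parallel Algorithm for a Generalized Equilibrium Problem and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Liou, and Yao proved that, in a Hilbert space and under suitable control conditions, a viscosity scheme with a parallel step converges strongly to a common solution of a monotone generalized equilibrium problem and finitely many fixed point problems for strict pseudocontractions, provided that a common solution exists. We give a short, self-contained proof under a subset of their hypotheses. It rests on one estimate, examined only at the indices where the squared error fails to drop by a fixed multiple of the viscosity parameter. It needs no preliminary bound on the orbit, no auxiliary lemma on sequences, and no division into monotone and nonmonotone cases. We also prove that the scheme is well defined, without the KKM lemma.

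## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the generalized equilibrium problem of Flores-Bazán [1] asks for $x\in C$ with

$$F(x,y)+\varphi(y)\ge\varphi(x),\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{GEP}(F,\varphi)$ for its solution set. The choice $\varphi=0$ gives the equilibrium problem of Blum and Oettli [2], with solution set $\mathrm{EP}(F)$. The choice $F(x,y)=g(y)-g(x)$ gives the minimization of $g+\varphi$ over $C$, with solution set $\mathrm{Argmin}(g,\varphi)$.

Following Browder and Petryshyn [3], we call $T:C\to C$ an $\varepsilon$-strict pseudocontraction, where $0\le\varepsilon<1$, when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\varepsilon\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.\tag{1.2}$$

Its fixed point set is written $\mathrm{Fix}(T)$.

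Moudafi [4] obtained the viscosity method by replacing the anchor of Halpern's iteration [5] with a contraction. S. Takahashi and W. Takahashi [6] used it to approximate a point of $\mathrm{EP}(F)\cap\mathrm{Fix}(T)$ for nonexpansive $T$. Acedo and Xu [7] studied parallel algorithms for finitely many strict pseudocontractions. Peng, Liou, and Yao [8, Theorem 3.1] combined these methods for problem (1.1). Their proof constructs the iterates by the KKM lemma, bounds them, compares consecutive steps, and then applies lemmas of Suzuki [9] and Xu [10].

A second line of work avoids comparing consecutive steps. Maingé [11] distinguished two cases, according to whether the error is eventually nonincreasing, and treated the nonmonotone case through the last index at which the error increases. Saejung and Yotkaew [12] packaged this reasoning as a lemma on real sequences. Aoyama, Kimura, and Kohsaka [13] and Aoyama and Kohsaka [14] proved general Halpern and viscosity theorems for strongly quasinonexpansive sequences of mappings. Recently, Colao and Foglia [15] used the two-case argument for a Halpern gradient method. Barros et al. [16] treated Halpern iterations in $\mathbb R^n$ through a scalar lemma with separate arguments for the lower and upper limits. Maingé's method is the shortest earlier route to the theorem of [8] that we know, and it is the closest to ours.

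In this paper, we prove [8, Theorem 3.1] in full by a shorter route. Let $s_n$ be the squared error and $\alpha_n$ the viscosity parameter. In place of Maingé's indices, at which $s_n<s_{n+1}$, we fix $\delta>0$ and use those at which

$$s_n<s_{n+1}+\delta\alpha_n.$$

Because $\sum\alpha_n=\infty$, there are always infinitely many such indices, so only one case occurs. At these indices a single inequality, (3.7) below, bounds the iterates, makes all residuals tend to zero, and bounds the limiting error by a multiple of $\delta$.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Only the following textbook facts are used without proof:

- Banach's contraction principle, and the separation of a point from an open convex set in $\mathbb R^m$.
- Closed convex sets are weakly closed, so lower semicontinuous convex functions on $C$ are weakly lower semicontinuous.
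- Bounded closed convex sets are weakly compact, and bounded sequences have weakly convergent subsequences.
- The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $\langle x-P_Dx,p-P_Dx\rangle\le0$ for $x\in H$, $p\in D$.

From now on, $\varphi$ is proper, convex, and lower semicontinuous, and $F$ satisfies the assumptions of [8]:

(A1) $F$ vanishes on the diagonal;

(A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(A3) every $F(\cdot,y)$ is weakly upper semicontinuous;

(A4) every $F(x,\cdot)$ is convex;

(A5) every $F(x,\cdot)$ is lower semicontinuous.

Put $K=\{y\in C:\varphi(y)<\infty\}$, a nonempty convex set, and

$$G(y,z)=F(y,z)+\varphi(z)-\varphi(y),\quad y\in K,\ z\in C.$$

Each $G(y,\cdot)$ is convex and lower semicontinuous on $C$. For $y,z\in K$ we have $G(y,y)=0$ and $G(y,z)+G(z,y)\le0$.

The first lemma is Minty's classical device [17]; see [2] for bifunctions.

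**Lemma 2.1.** *For $z\in C$ and $\xi\in H$, the following are equivalent:*

(i) *$F(z,y)+\varphi(y)+\langle y-z,\xi\rangle\ge\varphi(z)$ for all $y\in C$;*

(ii) *$G(y,z)\le\langle y-z,\xi\rangle$ for all $y\in K$.*

*Proof.* Either condition forces $z\in K$. Then (i) says that $G(z,y)+\langle y-z,\xi\rangle\ge0$ for $y\in K$, which implies (ii) by (A2). Conversely, assume (ii), and let $y\in K$ and $y_t=z+t(y-z)$ with $0<t<1$. Then

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,z)\le t\big[G(y_t,y)+(1-t)\langle y-z,\xi\rangle\big].$$

Divide by $t$ and let $t\to0$, using (A3) and the lower semicontinuity of $\varphi$. □

The next lemma shows that the algorithm is well defined. Its conclusion is known (see [2, 8, 18]), and the separation argument is that of Fan, Glicksberg, and Hoffman [19].

**Lemma 2.2.** *Let $p\in\mathrm{GEP}(F,\varphi)$, $x\in H$, and $r>0$. Exactly one $z\in C$ satisfies*

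$$F(z,y)+\varphi(y)+\frac1r\langle y-z,z-x\rangle\ge\varphi(z),\quad\forall y\in C,\tag{2.1}$$

*and for this point*

$$\|z-p\|^2\le\|x-p\|^2-\|x-z\|^2.\tag{2.2}$$

*Proof.* For $y\in K$, the function $h_y(z)=rG(y,z)+\langle z-y,z-x\rangle$ is convex and lower semicontinuous on $C$. By Lemma 2.1, (2.1) means that $h_y(z)\le0$ for all $y\in K$. Since $G(p,\cdot)\ge0$,

$$h_p(z)\ge\langle z-p,z-x\rangle=\tfrac12\big(\|z-p\|^2+\|x-z\|^2-\|x-p\|^2\big).\tag{2.3}$$

Thus every solution satisfies (2.2). If $z,z'$ are solutions, testing (2.1) for each at the other and adding gives $\|z-z'\|^2\le0$ by (A2).

For existence, we need a point common to the closed convex sets $\{z\in C:h_y(z)\le\eta\}$, where $y\in K$ and $\eta>0$. Those with $y=p$ are weakly compact by (2.3). It therefore suffices to intersect finitely many of the sets, given by $(y_i,\eta_i)$, $1\le i\le m$. If these have no common point, then $(\eta_1,\dots,\eta_m)$ lies outside the nonempty open convex set

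$$U=\{t\in\mathbb R^m:\text{some }z\in K\text{ satisfies }h_{y_i}(z)<t_i\text{ for all }i\}.$$

As $U$ is stable under increasing coordinates, separation gives $\mu_i\ge0$ with $\sum_i\mu_i=1$ and $\sum_i\mu_ih_{y_i}(z)\ge\sum_i\mu_i\eta_i>0$ for all $z\in K$. But at $\bar z=\sum_i\mu_iy_i$, convexity and (A2) give

$$\sum_i\mu_ih_{y_i}(\bar z)=r\sum_i\mu_iG(y_i,\bar z)\le r\sum_{i,k}\mu_i\mu_kG(y_i,y_k)\le0,$$

a contradiction. □

If $T$ is an $\varepsilon$-strict pseudocontraction and $A=I-T$, expanding the left side of (1.2) gives the familiar equivalent form [3]

$$(1-\varepsilon)\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle,\quad\forall x,y\in C.\tag{2.4}$$

**Remark 2.3.** The sets $\mathrm{GEP}(F,\varphi)$ and $\mathrm{Fix}(T)$ are closed and convex, because

$$\begin{aligned}\mathrm{GEP}(F,\varphi)&=\{p\in C:G(y,p)\le0\ \ \forall y\in K\},\\ \mathrm{Fix}(T)&=\{p\in C:(1-\varepsilon)\|Ay\|^2\le2\langle Ay,y-p\rangle\ \ \forall y\in C\}.\end{aligned}$$

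The first equality is Lemma 2.1 with $\xi=0$. In the second, one inclusion follows from (2.4) and the other from the choice $y=p$.

## 3. Strong Convergence Theorems

As is implicit in [8], we take $r_n>0$ and require the last line of the scheme to be a convex combination: $\alpha_n,\beta_n\ge0$ and $\alpha_n+\beta_n\le1$. Of the control conditions in [8], we keep only the following parts:

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $\limsup_n\beta_n<1$;

(C3) $\varepsilon<c\le\gamma_n\le d<1$ for some constants $c,d$ and all $n$;

(C4) $\liminf_n r_n>0$.

**Theorem 3.1.** *Suppose that $F$ satisfies (A1)–(A5) and that $\varphi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous. For $1\le j\le N$, let $T_j:C\to C$ be an $\varepsilon_j$-strict pseudocontraction. Put $\varepsilon=\max_j\varepsilon_j$, and assume that*

$$\Omega=\bigcap_{j=1}^N\mathrm{Fix}(T_j)\cap\mathrm{GEP}(F,\varphi)\ne\emptyset.$$

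*Let $f:C\to C$ be a contraction, let the weights satisfy $\sum_j\zeta_j^{(n)}=1$ and $\zeta:=\inf_{j,n}\zeta_j^{(n)}>0$, and assume (C1)–(C4). Then, for every $x_1\in C$, the scheme*

$$\begin{gathered}F(u_n,y)+\varphi(y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge\varphi(u_n),\quad\forall y\in C,\\ y_n=\gamma_nu_n+(1-\gamma_n)\sum_{j=1}^N\zeta_j^{(n)}T_ju_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)y_n\end{gathered}\tag{3.1}$$

*determines unique sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ in $C$, and all three converge strongly to the unique point $w$ with $w=P_\Omega f(w)$.*

*Proof.* The sequences are well defined by Lemma 2.2. Let $a\in[0,1)$ be a Lipschitz constant of $f$. By Remark 2.3, $P_\Omega f$ is a well-defined contraction of $C$, so it has a unique fixed point $w$. With $v=f(w)-w$, we have

$$\langle v,p-w\rangle\le0,\quad\forall p\in\Omega.\tag{3.2}$$

Put $A_j=I-T_j$, $\lambda_n=1-\alpha_n-\beta_n$, $\theta=1-a^2$, $\kappa=(1-d)(c-\varepsilon)\zeta\in(0,1)$, and

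$$s_n=\|x_n-w\|^2,\qquad\rho_n=\|x_n-u_n\|^2+\sum_j\|A_ju_n\|^2.$$

We begin with the one-step estimate. Note that $y_n=u_n-(1-\gamma_n)\sum_j\zeta_j^{(n)}A_ju_n$ and $A_jw=0$. Expanding the square and using the convexity of $\|\cdot\|^2$, then (2.4) and (2.2), we get

$$\begin{aligned}\|y_n-w\|^2&\le\|u_n-w\|^2-(1-\gamma_n)\sum_j\zeta_j^{(n)}\Big[2\langle A_ju_n,u_n-w\rangle-(1-\gamma_n)\|A_ju_n\|^2\Big]\\&\le s_n-\|x_n-u_n\|^2-(1-\gamma_n)(\gamma_n-\varepsilon)\sum_j\zeta_j^{(n)}\|A_ju_n\|^2\\&\le s_n-\kappa\rho_n.\end{aligned}\tag{3.3}$$

The vector $x_{n+1}-w-\alpha_nv$ is the convex combination $\alpha_n(f(x_n)-f(w))+\beta_n(x_n-w)+\lambda_n(y_n-w)$. Hence

$$s_{n+1}-2\alpha_n\langle v,x_{n+1}-w\rangle\le\|x_{n+1}-w-\alpha_nv\|^2\le(1-\theta\alpha_n)s_n-\kappa\lambda_n\rho_n.\tag{3.4}$$

Next, fix $\delta>0$ and set

$$J=\{n:s_n<s_{n+1}+\delta\alpha_n\}.\tag{3.5}$$

This set is infinite, since otherwise $\sum\alpha_n=\infty$ would force $s_n\to-\infty$. Outside $J$ we have $s_{n+1}\le s_n$. So $s_{n+1}\le s_{m+1}$ whenever $m$ is the largest element of $J$ not exceeding $n$, and therefore

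$$\limsup_{n\to\infty}s_n\le L:=\limsup_{n\to\infty,\ n\in J}s_{n+1}.\tag{3.6}$$

For $n\in J$ we have $\alpha_n>0$, because $\alpha_n=0$ gives $s_{n+1}\le s_n$ in (3.4). Substituting the inequality of (3.5) into the right side of (3.4) and dividing by $\alpha_n$ yields

$$0\le\frac{\kappa\lambda_n\rho_n}{\alpha_n}\le\delta+2\langle v,x_{n+1}-w\rangle-\theta\|x_{n+1}-w\|^2,\quad n\in J.\tag{3.7}$$

Now let $n\to\infty$ within $J$. Since $\theta>0$, (3.7) shows that $x_{n+1}$ stays bounded. By (3.5), so does $x_n$, and hence $f(x_n)$. Since $\liminf\lambda_n>0$, (3.7) also gives $\rho_n=O(\alpha_n)\to0$. Thus $x_n-u_n$, $A_ju_n$, and $y_n-u_n$ tend to $0$, and

$$x_{n+1}-x_n=\alpha_n(f(x_n)-x_n)+\lambda_n(y_n-x_n)\to0.$$

Pass to a subsequence of $J$ along which $s_{n+1}\to L$ and $x_{n+1}\rightharpoonup p\in C$. Along it, $u_n\rightharpoonup p$. By (2.4), Lemma 2.1, and (C4),

$$\begin{gathered}(1-\varepsilon)\|A_ju_n-A_jp\|^2\le2\langle A_ju_n-A_jp,u_n-p\rangle\to0,\quad1\le j\le N,\\ G(y,p)\le\liminf G(y,u_n)\le\lim\frac1{r_n}\langle y-u_n,u_n-x_n\rangle=0,\quad y\in K.\end{gathered}$$

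The first line gives $A_jp=0$, and the second gives $p\in\mathrm{GEP}(F,\varphi)$ by Remark 2.3. So $p\in\Omega$. Passing to the limit on the right side of (3.7) and using (3.2), we obtain

$$\theta L\le\delta+2\langle v,p-w\rangle\le\delta.$$

By (3.6), $\limsup s_n\le\delta/\theta$. As $\delta>0$ was arbitrary, $x_n\to w$. Finally, $\|u_n-w\|^2\le s_n$ by (2.2) and $\|y_n-w\|^2\le s_n$ by (3.3), so $u_n\to w$ and $y_n\to w$. □

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, replace $f(x_n)$ in (3.1) by a given point $q\in C$. Then $\{x_n\}$, $\{u_n\}$, and $\{y_n\}$ converge strongly to $P_\Omega q$.*

*Proof.* The constant mapping with value $q$ is a contraction. □

## 4. Applications

The consequences drawn in [8, Section 4] follow by the same specializations. We record two of them. In both, $T_j$, $\varepsilon$, $f$, and the weights are as in Theorem 3.1.

**Theorem 4.1.** *Let $g:C\to\mathbb R$ and the proper function $\varphi$ be convex and lower semicontinuous. Assume (C1)–(C4) and $\Theta=\bigcap_j\mathrm{Fix}(T_j)\cap\mathrm{Argmin}(g,\varphi)\ne\emptyset$. Then the sequences (3.1) with $F(x,y)=g(y)-g(x)$ converge strongly to the point $w=P_\Theta f(w)$.*

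*Proof.* Since $g$ is convex and weakly lower semicontinuous, this $F$ satisfies (A1)–(A5). Apply Theorem 3.1. □

**Theorem 4.2.** *Assume (C1)–(C3) and $\Gamma=\bigcap_j\mathrm{Fix}(T_j)\ne\emptyset$. Then, for every $x_1\in C$, the sequences given by the last two lines of (3.1) with $u_n=x_n$ converge strongly to the point $w=P_\Gamma f(w)$.*

*Proof.* In Theorem 3.1 take $F=0$, $\varphi=0$, and $r_n=1$. The first line of (3.1) is then solved by $u_n=x_n$. □

**Remark 4.3.** (1) Theorem 3.1 contains [8, Theorem 3.1]. That theorem assumes in addition that $\liminf\beta_n>0$, that the consecutive differences of $\gamma_n$, $r_n$, and $\zeta_j^{(n)}$ tend to zero, and that either $C$ is bounded or a coercivity condition holds. None of this is used above. In view of [13, 14], weaker control conditions are to be expected, and the contribution of this paper is the proof.

(2) Compared with [8], the proof dispenses with the KKM lemma, the lemmas of Suzuki and Xu, and the estimates of $u_{n+1}-u_n$ and $y_{n+1}-y_n$. Because (3.3) controls each $A_ju_n$ separately, it also needs neither limits of the weights nor the results of [7] on convex combinations of strict pseudocontractions.

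(3) For $\delta=0$, the set (3.5) and the last-index observation behind (3.6) are Maingé's [11]. That set may be finite. His method therefore needs a second argument for eventually monotone errors, either written out as in [15, Theorem 3.4] or placed inside a scalar lemma as in [12]. It is also customarily preceded by an induction bounding the orbit. The slack $\delta\alpha_n$, which is akin to the slack in the usual proof of Xu's lemma [10], removes the second argument. Eliminating $s_n$ in favor of $s_{n+1}$ in (3.7) removes the induction.

(4) Condition (C4) serves only to give $(u_n-x_n)/r_n\to0$ along $J$. Since $\|u_n-x_n\|^2=O(\alpha_n)$ there, it can be replaced by $\alpha_n/r_n^2\to0$. Vanishing resolvent parameters governed by this ratio have already been studied in [20] for a related scheme.
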